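# Technical, Allocative and Overall Efficiency: Minimax Exponents When Shadow Prices Are Smoothly Distributed

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far optimizing behavior relieves the curse of dimensionality in a nonparametric shadow-price model. Firms with $p$ inputs and $q$ outputs choose a $k$-dimensional mix, where $k\ge1$ equals $p-1$, $q-1$ or $p+q-1$ when the objective is cost, revenue or profit. The technology is convex. Its frontier has $s\ge2$ derivatives and is strictly curved in the mix. Shadow prices and the quantities taken as given have an unknown positive density with $s$ derivatives, and nearly efficient firms occur with positive density. At interior points, the minimax error for firm-level technical, allocative and overall efficiency is then $n^{-\kappa}$, up to a factor $(\log n)^3$, where

$$\kappa=\frac{s}{s+p+q-1-\Delta},\qquad \Delta=\Big(1-\frac s4\Big)_+\min(k,4).$$

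The classical exponent has $\Delta=0$, so it is exceeded exactly when $s<4$. For $s=2$ and $k\ge4$, the exponent could not be improved even if every sampled firm's technical efficiency were observed. The gain comes from combining envelopment with a Monge–Ampère equation for the density of mixes. Data envelopment analysis obtains no such gain: the faster rates previously stated for its cost, revenue and profit estimators fail when the frontier is positively curved and the density is bounded.

**Keywords:** data envelopment analysis, allocative efficiency, overall efficiency, shadow prices, minimax rates.

## 1 Introduction

Data envelopment analysis (DEA; Farrell, 1957; Charnes et al., 1978) and the free-disposal hull (FDH; Deprins et al., 1984) locate a production frontier from the firms nearest to it. With $n$ firms, $p$ inputs and $q$ outputs, the DEA estimate of technical efficiency has error of order $n^{-2/(p+q+1)}$ (Kneip et al., 1998, 2008). In the usual statistical model, quantities are drawn from a density unrelated to the shape of the frontier. In that model the DEA exponent is optimal for convex frontiers (Korostelev et al., 1995), and the optimal exponent for a frontier with $s$ derivatives is $s/(s+p+q-1)$ (see Korostelev and Tsybakov, 1993; Härdle et al., 1995).

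Cost, revenue and profit efficiency presuppose an economic objective, and one may hope that this structure lowers the dimension of the problem. Simar and Wilson (2020), hereafter SW, state the DEA exponents $2/(q+2)$, $2/(p+2)$ and $1$ for these three measures. They aggregate quantities with prices and apply the existing theory in the aggregated space. That theory requires a positive density at the frontier, however, and aggregation destroys this property. Theorem 3.1 below shows that with positive curvature and a bounded density, none of the three exponents exceeds $2/(p+q+1)$. Their underlying question therefore remains: how many dimensions does economic structure remove?

We answer it for a nonparametric version of the shadow-price model of Lau and Yotopoulos (1971), Schmidt and Lovell (1979) and Kumbhakar (1997). Each firm chooses a mix that is optimal at its own shadow prices, which may differ from market prices, and then operates with some technical inefficiency. The one behavioral restriction is that shadow prices and the quantities taken as given have a smooth positive density. This density is unknown, and shadow prices are not observed.

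Let $k\ge1$ be the dimension of the chosen mix and $s\ge2$ the smoothness. Under the curvature, smoothness and positivity conditions of Section 2, Theorems 3.2 and 3.3 show that the minimax exponent at interior points is

$$\kappa=\frac{s}{s+p+q-1-\Delta},\qquad \Delta=\Big(1-\frac s4\Big)_+\min(k,4). \tag{1.1}$$

For cost-minimizing firms and $s=2$, the smoothness used in the limit theory of DEA, this is

$$\kappa=\frac{2}{q+\max\{(p+3)/2,\;p-1\}}.$$

Each additional input thus costs half a dimension up to the fifth, and a whole dimension after that. The gain applies to technical efficiency as well as to the price-based measures, and the frontier estimator that attains it uses no price data. The lower bound holds even when market prices are observed and the joint distribution of prices and inefficiency is known, provided allocative errors are nondegenerate in the sense of Assumption 3.1.

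The source of the gain is that firms crowd together where an isoquant bends sharply, because a wide range of shadow prices leads to nearly the same mix there. Every firm, however inefficient, therefore carries information about curvature. The few firms near the frontier are needed only to determine what curvature leaves undetermined.

Related ideas occur in other settings. Saez (2010) uses smoothness of a latent distribution to draw conclusions from bunching. Chernozhukov et al. (2021) identify preferences and technology by optimal transport when the latent distribution is specified in advance. Hall and Yatchew (2007) show that data on derivatives reduce dimension in regression, with cost functions as an application. Hütter and Rigollet (2021) obtain minimax rates for transport maps, and Manole et al. (2023) linearize the Monge–Ampère equation to obtain pointwise limits under higher smoothness. The closest analytic result is the weak-norm stability theorem of González-Sanz et al. (2026), which assumes a reference potential of class $C^{3,\alpha}$.

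In this statistical work on transport, both distributions are known or sampled. Here one of them is neither, and the potential may have only two derivatives. The main technical step is a local stability estimate that handles both difficulties.

Section 2 sets out the model. Section 3 treats the envelopment estimators, the new estimator, the lower bounds and inference, in that order. Section 4 compares exponents, Section 5 states the limits of the results, and Appendix A contains the proofs.

## 2 The Statistical Model

Let $\Psi\subset\mathbb R_+^{p+q}$ be the set of feasible input-output pairs $(x,y)$. We observe $n$ independent copies of $(X,Y,W)$ with $(X,Y)\in\Psi$. The vector $W$ contains the positive market prices of the inputs (the cost case), the outputs (the revenue case), or both (the profit case). In the profit case outputs may be negative, and disposability is understood accordingly.

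**Assumption 2.1.** *$\Psi$ is closed and convex, with strongly disposable inputs and outputs.*

Technical efficiency is measured in the three cases by

$$\theta(x,y)=\inf\{\theta:(\theta x,y)\in\Psi\},\qquad \lambda(x,y)=\sup\{\lambda:(x,\lambda y)\in\Psi\},$$

$$\delta(x,y)=\sup\{\delta:(x-\delta d_x,\,y+\delta d_y)\in\Psi\},$$

where $d=(d_x,d_y)\ge0$ is a fixed nonzero direction.

To treat the cases together, we describe a firm by its mix $u\in\mathbb R^k$, the quantities $z\in\mathbb R^\ell$ that it takes as given, and a scalar $t$. Here $k+\ell=p+q-1$, and we assume $k\ge1$. In the profit case, fix a matrix $E$ whose columns together with $d$ form a basis of $\mathbb R^{p+q}$, and define $(u,t)$ by $(x,-y)=Eu+td$.

| Case | $k$ | $u$ | $z$ | $t$ | $g(u,z)$ |
|---|---|---|---|---|---|
| Cost | $p-1$ | $(x_1,\dots,x_{p-1})/x_p$ | $y$ | $-1/x_p$ | $-1/\theta((u,1),y)$ |
| Revenue | $q-1$ | $(y_1,\dots,y_{q-1})/y_q$ | $x$ | $1/y_q$ | $1/\lambda(x,(u,1))$ |
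| Profit | $p+q-1$ | as above | none | as above | least feasible $t$ |

In each case the frontier is $t=g(u,z)$, feasible points satisfy $t\ge g(u,z)$, and $g$ is convex in $u$. Write $(U,Z,T)$ for the coordinates of $(X,Y)$.

A price vector $w$ is represented by $v\in\mathbb R^k$, where $w\propto(v,1)$ in the first two cases and $v=-E'w/(w'd)$ in the third. In the cost and revenue cases, technical, overall and allocative efficiency are

$$e_T=\frac{t}{g(u,z)},\qquad e_O=\operatorname*{opt}_{\tilde u}\ \frac{t}{g(\tilde u,z)}\,\frac{1+v'\tilde u}{1+v'u},\qquad e_A=\frac{e_O}{e_T}, \tag{2.1}$$

where "opt" is the infimum for cost and the supremum for revenue. In the profit case they are

$$e_T=t-g(u),\qquad e_O=\sup_{\tilde u}\{v'(\tilde u-u)+t-g(\tilde u)\},\qquad e_A=e_O-e_T. \tag{2.2}$$

These are the nine measures studied by SW.

Throughout, $\nabla$ and $\nabla^2$ act on $u$. The class $C^s$ consists of functions with $s$ bounded continuous derivatives if $s$ is an integer, and is the usual Hölder class otherwise. Fix $s\ge2$, $M\ge1$ and a bounded open box $\mathcal O=\mathcal U\times\mathcal Z$, which lies in the positive orthant in the cost and revenue cases.

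**Assumption 2.2.** *On $\mathcal O$, $\|g\|_{C^s}\le M$ and $\nabla^2g\succeq I/M$. In the cost case $g$ and $g-u'\nabla g$ are at most $-1/M$. In the revenue case both are at least $1/M$.*

The last conditions keep the quantity of the numeraire bounded and its shadow price away from zero. By the first-order conditions for (2.1)–(2.2), a mix $u$ with $(u,z)\in\mathcal O$ is optimal exactly at the price

$$V_g(u,z)=\frac{\nabla g}{g-u'\nabla g}\quad\text{(cost, revenue)},\qquad V_g(u)=\nabla g\quad\text{(profit)}. \tag{2.3}$$

A firm's *shadow price* $V$ is a price at which its mix is optimal. Put $\Phi_g(u,z)=(V_g(u,z),z)$.

**Assumption 2.3.** *On $\Phi_g(\mathcal O)$, the pair $(V,Z)$ has a density $\nu\ge1/M$, which extends to a function on $\mathbb R^{k+\ell}$ with $\|\nu\|_{C^s}\le M$.*

In parametric cost systems, log shadow price ratios equal log market price ratios plus an allocative error independent of $(W,Z)$. Assumption 2.3 then holds for some $M$, by convolution, in either of two situations:

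- The log market price ratios and $Z$ have a positive $C^s$ density, and the error has any distribution.
- The error is nondegenerate normal, and $Z$ has a positive $C^s$ density and is independent of $W$. Market prices may then be the same for all firms.

The assumption itself requires neither independence nor centered errors.

**Assumption 2.4.** *For $(U,Z)\in\mathcal O$ and $0<\epsilon\le1/M$, $\Pr(T-g(U,Z)\le\epsilon\mid U,Z)\ge\epsilon/M$.*

This is a weak form of the usual requirement of positive density at the frontier. Technical inefficiency may otherwise depend on mixes and prices in any way.

Let $\mathcal M_M$ be the set of models satisfying Assumptions 2.1–2.4. Fix closed boxes $\mathcal O_j=\mathcal U_j\times\mathcal Z_j$, $j=0,1$, with $\mathcal O_0\subset\operatorname{int}\mathcal O_1$ and $\mathcal O_1\subset\mathcal O$. Call $(x,y,w)$ an *interior point* if $(x,y)\in\Psi$, $(u,z)\in\mathcal O_0$, and the mix that is optimal at $(w,z)$ lies in $\mathcal U_0$. Such a point may lie on the frontier.

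The error $\operatorname{err}(\tilde e,e)$ of an estimate $\tilde e$ is $|\tilde e/e-1|$ for the measures in (2.1), and $|\tilde e-e|$ for those in (2.2).

## 3 Estimation and Inference

### 3.1 Envelopment Estimators

The FDH and DEA estimators replace $\Psi$ by the free-disposal hull of the sample or by its convex hull. Aggregating quantities first, as SW do, gives the same estimates, because aggregation is linear. An infeasible program is counted as an infinite error.

**Theorem 3.1.** *Let Assumption 2.1 hold, fix $(x,y,w)$, and let $e$ be $e_T$ or $e_O$. Suppose the optimum defining $e$ is attained at a point $(x_*,y_*)$ with positive components. Suppose that near this point the boundary of $\Psi$ is $C^2$ with positive Gaussian curvature, and $(X,Y)$ has a bounded density. Then there is $C<\infty$ such that the DEA and FDH estimators satisfy*

$$\Pr\big(|\hat e-e|\le\epsilon\,n^{-2/(p+q+1)}\big)\le C\epsilon^{(p+q+1)/2}\qquad\text{for all }n\ge1,\ \epsilon>0 .$$

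Under these conditions the faster DEA rates in Sections 3.3, 3.5 and 3.6 of SW fail for cost when $p\ge2$, for revenue when $q\ge2$, and for profit in every dimension. To be nearly cost efficient, a firm must be near the frontier and also near the optimal mix. Such firms are too rare for the aggregated data to have positive density at the cost frontier.

### 3.2 A Preliminary Result

Let $J_g=|g|/|g-u'\nabla g|^{k+1}$ in the cost and revenue cases, and $J_g=1$ in the profit case.

**Lemma 3.1.** *Under Assumptions 2.1–2.2, $\Phi_g$ is one-to-one on $\mathcal O$. If Assumption 2.3 also holds, the density of $(U,Z)$ on $\mathcal O$ is*

$$f_{g,\nu}(u,z)=\nu\big(V_g(u,z),z\big)\,J_g(u,z)\,\det\nabla^2g(u,z). \tag{3.1}$$

For each $z$, (3.1) is a Monge–Ampère equation for $g(\cdot,z)$. It does not identify $g$, since $\nu$ is unknown and no boundary condition is given. It becomes informative when combined with envelopment.

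### 3.3 Technical, Allocative and Overall Efficiency

Let $\kappa$ be given by (1.1), and note that $\kappa<1$. Set

$$b=\Big(\frac{\log n}{n}\Big)^{\kappa/s},\qquad R=b^{\min(s,4)/4},\qquad \epsilon_n=(\log n)^{-1/(k+\ell)},\qquad \tau_n=n^{-\kappa}(\log n)^2 .$$

Partition $\mathcal O$ into congruent boxes $Q$, called cells. Their sides lie in $[\epsilon_nR/2,\epsilon_nR]$ in the $u$ directions and in $[\epsilon_nb/2,\epsilon_nb]$ in the $z$ directions. The first criterion asks a candidate frontier to envelop the data tightly in every cell:

$$\Gamma^F_n(g)=\max_Q\Big|\min_{i:(U_i,Z_i)\in Q}\{T_i-g(U_i,Z_i)\}\Big|, \tag{3.2}$$

with $\min\emptyset=\infty$.

Next take $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders one to three. Let $\hat f$ be the density estimator of $(U,Z)$ with product kernel built from $K$ and bandwidth $b$. For a ball $B\subset\mathbb R^k$ define the weak norm

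$$\|h\|_{*,B}=\sup\Big\{\int\psi h\,du:\ \psi\in C_c^\infty(B),\ \|\nabla^2\psi\|_{L^1}\le1\Big\}.$$

The second criterion asks the candidate to explain the observed mixes:

$$\Gamma_n^D(g,\nu)=\sup_{B,z}\ \big\|(f_{g,\nu}-\hat f)(\cdot,z)\big\|_{*,B}, \tag{3.3}$$

where $z\in\mathcal Z_1$ and $B\subset\mathcal U_1$ has radius $R$. Put $\Gamma_n=\max(\Gamma_n^F,\Gamma_n^D)$ if $s<4$, and $\Gamma_n=\Gamma^F_n$ if $s\ge4$. Call $(g,\nu)$ *accepted* if $\Gamma_n(g,\nu)<\tau_n$.

Let $\mathcal G_M$ be the set of pairs of functions $(g,\nu)$ that obey the bounds in Assumptions 2.2 and 2.3. Let $\hat M$ be the least integer for which $\mathcal G_{\hat M}$ contains an accepted pair, and let $(\hat g,\hat\nu)$ be such a pair. If there is none, use any fixed pair.

The choice can be made measurably. The criterion is continuous under locally uniform convergence of $\nu$ and of $g$ with two derivatives, so one may take the first accepted member of a fixed countable dense subset of $\mathcal G_{\hat M}$.

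Define $\hat e_T,\hat e_O,\hat e_A$ by substituting $\hat g$ in (2.1)–(2.2) and restricting $\tilde u$ to $\mathcal U_0$. The construction uses $s$, but neither $M$ nor $\nu$.

**Theorem 3.2.** *There are $C,n_0<\infty$ such that, for all $n\ge n_0$ and every model in $\mathcal M_M$, with probability at least $1-1/n$,*

$$\sup_{\mathcal O_0}|\hat g-g|\le Cn^{-\kappa}(\log n)^3,\qquad \operatorname{err}(\hat e,e)\le Cn^{-\kappa}(\log n)^3 .$$

*The second bound holds simultaneously for $e\in\{e_T,e_O,e_A\}$ and all interior points.*

### 3.4 Lower Bounds

The lower bounds hold around any reference model of the following kind. Let $\Xi$ denote technical inefficiency, that is, $-\log\theta$, $\log\lambda$ or $\delta$ evaluated at $(X,Y)$.

**Assumption 3.1.** *The reference model belongs to $\mathcal M_{M_0}$ for some $M_0<M$, and:*

*(i) over $\mathcal O$, its frontier lies in the open positive orthant, has positive Gaussian curvature, and has a normal vector with no zero component;*

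*(ii) $\Xi$ is independent of $(W,V,Z)$, and its density $h$ satisfies $\int(\sqrt{h(\xi+a)}-\sqrt{h(\xi)})^2d\xi\le C|a|$ for all $a$;*

*(iii) for $(v,z),(\tilde v,z)\in\Phi_g(\mathcal O)$, the conditional laws of $W$ given these two values of $(V,Z)$ are within Hellinger distance $C|v-\tilde v|$.*

For an example, take $\Psi=\{\|y\|^2\le\prod_jx_j^{1/(p+1)}\}$ on the positive orthant. Let $W$ and $Z$ be independent and lognormal, multiply prices by independent lognormal allocative errors, and let $\Xi$ be exponential or half-normal. For $M_0$ large, Assumption 3.1 holds on any box over whose closure the frontier has positive coordinates.

**Theorem 3.3.** *Let Assumption 3.1 hold. Fix an interior point of the reference model, with mix $u_0$ and optimal mix $u_*\in\operatorname{int}\mathcal U_0$. Let $e$ be $e_T$ or $e_O$, or let $e=e_A$ and $u_0\ne u_*$. Then for some $c>0$ and all large $n$,*

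$$\inf_{\tilde e}\ \sup\ \Pr\big(\operatorname{err}(\tilde e,e)\ge c\,n^{-\rho}\big)\ge\tfrac14$$

*in each of the following settings, where the infimum is over all estimators.*

*(i) The supremum is over the models in $\mathcal M_M$ for which the point is interior and $(W,V,Z,\Xi)$ has its reference law. Here $\rho=\kappa$.*

*(ii) The supremum is as in (i), but $V_i$ and $\Xi_i$ are also observed for every sampled firm. Here $\rho=s/(p+q-1)$.*

*(iii) The setting is as in (i), except that Assumption 2.3 is dropped and the law held fixed is that of $(W,U,Z,\Xi)$. Here $\rho=s/(s+p+q-1)$.*

Part (i) and Theorem 3.2 identify $\kappa$ as the minimax exponent. Part (iii), which is classical for $e_T$, shows that the gain is due to Assumption 2.3. When $s=2$ and $k\ge4$, the exponents in (i) and (ii) agree. Failing to observe technical inefficiency then costs at most a logarithmic factor.

The proof also explains the form of (1.1). Move the frontier by $b^s$ on a box of width $b$ in $z$ and width $a\ge b$ in $u$. The information in the sample about this change is at most of order

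$$n\,a^kb^\ell\,\big\{\,b^s+(b^s/a)^2+(b^s/a^2)^2\,\big\}. \tag{3.4}$$

The three terms come from the location of the frontier, from market prices, and from the density of mixes. The price term is dominated by the third. For $s<4$, (3.4) is of smallest order at $a=b^{s/4}$ if $k\le4$, and at $a=b$ if $k\ge4$.

### 3.5 Inference

Two consequences follow from Theorem 3.2 and its proof.

First, suppose $M$ is known, and form for each measure the interval spanned by its values over all accepted pairs in $\mathcal G_M$. By Lemma A.5 and Theorem A.1, for large $n$ these intervals cover the true values simultaneously at all interior points with probability at least $1-1/n$. Their lengths, on the scale of $\operatorname{err}$, are $O(n^{-\kappa}(\log n)^3)$. They are conservative.

Second, if $\kappa>1/2$, the estimation errors are uniformly $o_p(n^{-1/2})$. The average estimated efficiency of the firms in a fixed set of interior points then obeys the ordinary central limit theorem without bias correction, provided the set has positive probability and the true efficiency has finite variance on it. This covers all three measures in the profit case whenever $p+q\le4$.

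## 4 Illustration

Table 1 compares exponents. The rows with $(p,q)=(3,5)$ have the dimensions of the banking application in SW. The classical exponent for $s=2$ is also the limit that Theorem 3.1 places on DEA.

**Table 1: Error exponents for firm-level efficiency**

| Case | $(p,q)$ | Stated by SW for DEA, $e_O$ | Classical, $s=2$ | $\kappa$, $s=2$ | Classical, $s=3$ | $\kappa$, $s=3$ |
|---|---|---|---|---|---|---|
| Cost | (3,1) | 2/3 | 2/5 | 1/2 | 1/2 | 6/11 |
| Cost | (5,1) | 2/3 | 2/7 | 2/5 | 3/8 | 3/7 |
| Cost | (3,5) | 2/7 | 2/9 | 1/4 | 3/10 | 6/19 |
| Revenue | (3,5) | 2/5 | 2/9 | 2/7 | 3/10 | 1/3 |
| Profit | (1,1) | 1 | 2/3 | 4/5 | 3/4 | 4/5 |
| Profit | (3,1) | 1 | 2/5 | 4/7 | 1/2 | 4/7 |
| Profit | (3,5) | 1 | 2/9 | 2/7 | 3/10 | 1/3 |

In the profit case with $p+q\le5$, we have $\kappa=4/(p+q+3)$ for every $s\in[2,4]$. A frontier with two derivatives is then estimated, up to logarithms, as accurately as the classical model allows for a frontier with four.

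## 5 Conclusions

Under Assumptions 2.1–2.4, optimizing behavior removes $(1-s/4)_+\min(k,4)$ dimensions from the estimation of firm-level efficiency at interior points, and in the minimax sense no more. The reduction comes from the distribution of the mixes that firms choose. Aggregating quantities with prices does not produce it.

The results are asymptotic, and a factor $(\log n)^3$ separates the upper and lower bounds. The smoothness $s$ is taken as known, and quantities are observed without noise. The estimator is defined by a nonconvex search, for which no efficient algorithm is given here. Its limiting distribution has not been derived.

## A Technical Details

In Sections A.2 and A.3, the constants $c,C>0$ depend only on $p,q,s,M$, the boxes and the kernel. Elsewhere they may also depend on the given model and point. Repeated indices are summed, $A:P=\operatorname{tr}(AP)$, and $\|\cdot\|_r$ is the $L^r$ norm in $u$.

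### A.1 Proof of Theorem 3.1

Let $\Lambda$ be a nonzero affine function that is nonnegative on $\Psi$ and zero at $(x_*,y_*)$. By disposability, $\Lambda$ is nondecreasing in $x$ and nonincreasing in $y$. Hence $\Lambda\ge\min_i\Lambda(X_i,Y_i)$ on the DEA hull, which contains the FDH hull.

The measure $e$ is the optimum of an affine objective over $\Psi\cap\mathcal L$, where $\mathcal L$ is an affine subspace through $(x_*,y_*)$. Either $\Lambda$ vanishes on $\mathcal L$, or $\Psi\cap\mathcal L$ has a unique supporting hyperplane in $\mathcal L$ at that point. In both cases $\Lambda$ is, on $\mathcal L$, a nonnegative multiple of the optimality gap. Therefore

$$\min_i\Lambda(X_i,Y_i)\le C|\hat e-e| .$$

By convexity and positive curvature, for small $r$ the cap $\Psi\cap\{\Lambda\le r\}$ has height $O(r)$ and width $O(\sqrt r)$. Thus $\Pr(\Lambda(X,Y)\le r)\le Cr^{(p+q+1)/2}$, and this extends to all $r>0$ after enlarging $C$. A union bound over the $n$ observations gives the result. ∎

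### A.2 Proof of Lemma 3.1

The optimal plans at a given $(v,z)$ form a convex set. If $(u,z)\in\mathcal O$ and $v=V_g(u,z)$, then $\nabla^2g\succ0$ makes $u$ a strict local optimum, and hence the only optimum. So $\Phi_g$ is one-to-one, and $(V,Z)\in\Phi_g(\mathcal O)$ if and only if $(U,Z)\in\mathcal O$.

In the profit case $\partial V_g/\partial u=\nabla^2g$. In the other cases, with $r=g-u'\nabla g$,

$$\partial V_g/\partial u=r^{-1}\big(I+r^{-1}\nabla g\,u'\big)\nabla^2g ,$$

and the determinant of this matrix is $r^{-k-1}g\det\nabla^2g$. A change of variables gives (3.1). ∎

The same formulas show that for every pair in $\mathcal G_M$, the matrix $\partial V_g/\partial u$ and its inverse are bounded, and $c\le f_{g,\nu}\le C$.

### A.3 Proof of Theorem 3.2

We show that the true pair is accepted with high probability (Lemma A.5), and that any two accepted frontiers are close (Theorem A.1). Four deterministic lemmas come first.

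For a matrix $H$, write $H^{ij}=\partial\det H/\partial H_{ij}$ and $H^{ij,lm}=\partial H^{ij}/\partial H_{lm}$. If $H$ is the Hessian of a smooth function, expanding the determinant gives the standard identities

$$\partial_jH^{ij}=0,\qquad \partial_mH^{ij,lm}=0,\qquad H^{ij,lm}=-H^{im,lj},\qquad H^{ij}H_{il}=\delta_{jl}\det H. \tag{A.1}$$

For $\psi$ compactly supported in a ball of radius $R$, Poincaré's inequality gives

$$\|\psi\|_1\le CR\|\nabla\psi\|_1\le CR^2\|\nabla^2\psi\|_1. \tag{A.2}$$

Fix $z$, and let $g_0,g_1$ satisfy $cI\preceq\nabla^2g_j\preceq CI$. In this section $t$ denotes a real parameter, and dots denote derivatives in $t$. Define

$$H_t=(1-t)\nabla^2g_0+t\nabla^2g_1,\qquad A^{ij}=\int_0^1H_t^{ij}\,dt,\qquad L\psi=A:\nabla^2\psi .$$

The matrix $A$ is symmetric and uniformly elliptic. For smooth $g_j$, (A.1) gives $L\psi=\operatorname{div}(A\nabla\psi)$.

When $s=2$ there is no uniform modulus of continuity for $A$ or for $\det\nabla^2g_j$. Second-derivative estimates that rely on one, such as those of Gutiérrez and Nguyen (2015), are therefore unavailable. The next lemma needs none. It combines an integration by parts in the manner of Talenti (1965) with a strict form of the variance inequality of Brascamp and Lieb (1976).

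**Lemma A.1.** *If $g_0,g_1$ and $\zeta$ are smooth on $B(x,2r)$, then*

$$\|\nabla^2\zeta\|_{L^2(B(x,r))}\le C\big(\|L\zeta\|_{L^2(B(x,2r))}+r^{-1}\|\nabla\zeta\|_{L^2(B(x,2r))}\big),$$

*where $C$ depends only on $k$ and the Hessian bounds.*

*Proof.* Fix $u$ and a symmetric matrix $P$. Put $F(t)=-\log\det H_t$ and $m_0=\int_0^1e^{-F}dt$. Let $\mu$ be the probability measure $m_0^{-1}e^{-F}dt$ on $[0,1]$, and define

$$a(t)=\operatorname{tr}(H_t^{-1}P),\qquad \omega(t)=\operatorname{tr}[(H_t^{-1}P)^2],\qquad \bar a=\int a\,d\mu=(A:P)/m_0 .$$

We have $\dot a=-\operatorname{tr}(H_t^{-1}\dot H_tH_t^{-1}P)$ and $\ddot F=\operatorname{tr}[(H_t^{-1}\dot H_t)^2]$. The Cauchy–Schwarz inequality gives $\dot a^2\le\ddot F\omega$.

Let $\phi(t)=e^{F(t)}\int_0^t(a-\bar a)e^{-F}$. Then $\phi(0)=\phi(1)=0$ and $\dot\phi-\dot F\phi=a-\bar a$. Integration by parts gives two expressions for $\sigma^2=\int(a-\bar a)^2d\mu$:

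$$\sigma^2=\int(\dot\phi^2+\ddot F\phi^2)\,d\mu=-\int\dot a\,\phi\,d\mu .$$

Since $F$ and $\ddot F$ are bounded and $\phi(0)=0$, we have $\int\ddot F\phi^2d\mu\le C\int\dot\phi^2d\mu$. The first expression therefore gives $\int\ddot F\phi^2d\mu\le(1-c)\sigma^2$. The second gives $\sigma^4\le\int\omega\,d\mu\int\ddot F\phi^2d\mu$. Hence $\sigma^2\le(1-c)\int\omega\,d\mu$, and

$$\mathcal Q(P):=\int_0^1\frac{d^2}{d\epsilon^2}\det(H_t+\epsilon P)\Big|_{\epsilon=0}dt=m_0\int(a^2-\omega)\,d\mu\le C(A:P)^2-c|P|^2 .$$

For smooth compactly supported $\psi$, (A.1) shows that $\int[\det(H_t+\epsilon\nabla^2\psi)-\det H_t]\,du=0$ for all $\epsilon$. Thus $\int\mathcal Q(\nabla^2\psi)\,du=0$, and so $\|\nabla^2\psi\|_2\le C\|L\psi\|_2$.

Apply this to $\psi=\chi(\zeta-\bar\zeta)$, where $\chi$ is a standard cutoff between the two balls and $\bar\zeta$ is the mean of $\zeta$ on $B(x,2r)$. Poincaré's inequality completes the proof. ∎

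The next lemma represents an increment of a function by means of $L$. Its proof follows the usual argument for atoms in Hardy space theory.

**Lemma A.2.** *Let $g_0,g_1$ be $C^2$ near the closure of $B=B(u_0,R)$. There are $\alpha\in(0,1)$ and $C$, depending only on $k$ and the Hessian bounds, with the following property. Let $0<\epsilon\le1/100$, $|u_1-u_0|\le\epsilon R$ and $N\in\mathbb N$. Then some $\psi\in C_c^\infty(B)$ satisfies*

$$\|\nabla^2\psi\|_1\le CN,\qquad \|\psi\|_1\le C\epsilon^\alpha R^2,$$

*and, for every Lipschitz function $\eta$,*

$$\Big|\eta(u_0)-\eta(u_1)-\int\eta\,L\psi\Big|\le C\epsilon^\alpha\sup_B|\eta|+2^{-N}R\operatorname{Lip}(\eta).$$

*Proof.* The scaling $\psi\mapsto R^{2-k}\psi((\cdot-u_0)/R)$ reduces the problem to $B=B(0,1)$. We may also assume that $g_0,g_1$ are smooth. Indeed, mollification preserves the Hessian bounds, and a sufficiently fine one changes $A$ by at most $\epsilon^\alpha/N$. This changes $\int\eta L\psi$ by at most $C\epsilon^\alpha\sup_B|\eta|$.

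*Step 1: one atom.* Let $\varphi\in C_c^\infty$ be supported in $B(x_0,r)$, where $|x_0|\le1/100$ and $r\le1/50$. Suppose $\int\varphi=0$ and $|\varphi|\le Cr^{-k}$. Let $\zeta\in H_0^1(B)$ solve $L\zeta=\varphi$; it is smooth in $B$. The energy estimate and Poincaré's inequality on $B(x_0,r)$ give $\|\nabla\zeta\|_2\le Cr^{1-k/2}$. We claim that

$$\|\nabla\zeta\|_{L^2(B\setminus B(x_0,\varrho))}\le C(r/\varrho)^\alpha\varrho^{1-k/2},\qquad r\le\varrho\le2. \tag{A.3}$$

It suffices to treat $2r\le\varrho\le1/2$. Let $F$ be a square-integrable vector field vanishing on $B(x_0,\varrho)$, and let $\phi\in H_0^1(B)$ solve $L\phi=\operatorname{div}F$. Then $\|\nabla\phi\|_2\le C\|F\|_2$, and $L\phi=0$ on $B(x_0,\varrho)$. The De Giorgi–Nash estimate (Gilbarg and Trudinger, 2001, Theorem 8.24), combined with Poincaré's inequality, states that such a solution satisfies

$$\operatorname*{osc}_{B(x_0,r)}\phi\le C(r/\varrho)^\alpha\varrho^{1-k/2}\|\nabla\phi\|_{L^2(B(x_0,\varrho))},$$

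with $\alpha\in(0,1)$ and $C$ depending only on $k$ and the ellipticity bounds. For $k=1$ this is immediate, because $\phi$ is affine there. Since $\int F\cdot\nabla\zeta=-\int\varphi\phi$ and $\int\varphi=0$, (A.3) follows by duality.

Lemma A.1 and the energy estimate give $\|\nabla^2\zeta\|_{L^1(B(x_0,2r))}\le C$. For $2r\le\varrho\le1/3$, cover the annulus $\varrho\le|u-x_0|\le2\varrho$ by a bounded number of balls of radius $\varrho/8$ centered in it. By Lemma A.1 and (A.3), the $L^1$ norm of $\nabla^2\zeta$ on the annulus is at most $C(r/\varrho)^\alpha$. Summing this bound and (A.3) over dyadic annuli gives

$$\|\nabla^2\zeta\|_{L^1(B(0,1/4))}\le C,\qquad \|\zeta\|_1\le C\|\nabla\zeta\|_1\le Cr^\alpha .$$

Fix $\chi\in C_c^\infty(B(0,1/4))$ equal to one on $B(0,1/8)$. Since $L(\chi\zeta)=\varphi+2A\nabla\chi\cdot\nabla\zeta+\zeta L\chi$, we obtain

$$\|\nabla^2(\chi\zeta)\|_1\le C,\qquad \|\chi\zeta\|_1+\|L(\chi\zeta)-\varphi\|_1\le Cr^\alpha .$$

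*Step 2: telescoping.* Let $\rho_r$ be a standard mollifier of radius $r$, and put $h=2^{-N}\epsilon$. The function $\rho_h-\rho_h(\cdot-u_1)$ is a signed sum of $2N+1$ atoms. One is $\rho_\epsilon-\rho_\epsilon(\cdot-u_1)$. The others are $\rho_{r/2}-\rho_r$ and its translate to $u_1$, for $r=2^{-j}\epsilon$ and $0\le j<N$.

Let $\psi$ be the corresponding signed sum of the functions $\chi\zeta$. The terms $r^\alpha$ sum to at most $C\epsilon^\alpha$, and mollification at scale $h$ changes $\eta$ by at most $h\operatorname{Lip}(\eta)$. All three bounds follow. ∎

The density $f_{g,\nu}$ has only $s-2$ derivatives. The next lemma shows that two more are recovered in the weak norm.

**Lemma A.3.** *Let $\psi\in C_c^\infty(B)$, where $B=B(u_0,R)$ has closure in $\mathcal U$ and $R\le1$.*

*(i) Let $(g_0,\nu_0),(g_1,\nu_1)\in\mathcal G_M$, fix $z$, and put $\eta=(g_1-g_0)(\cdot,z)$. There is $\beta\in[c,C]$, not depending on $\psi$, such that*

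$$\Big|\int\psi\,(f_{g_1,\nu_1}-f_{g_0,\nu_1})\,du-\beta\int\eta\,L\psi\Big|\le C\big(R+\|\eta\|_{C^1(B)}\big)\sup_B|\eta|\ \|\nabla^2\psi\|_1 .$$

*(ii) For $(g,\nu)\in\mathcal G_M$, the second derivatives of $z\mapsto\int\psi f_{g,\nu}(\cdot,z)\,du$ exist and have $C^{s-2}$ norm at most $C\|\nabla^2\psi\|_1$.*

*Proof.* By (3.1), $f_{g,\nu}=G(u,z,g,\nabla g)\det\nabla^2g$ for a function $G(u,z,\gamma,\xi)$ determined by $\nu$. After a cutoff outside the range allowed by Assumption 2.2, $\|G\|_{C^s}\le C$.

Consider a smooth family $g(u,t)$, allow $G$ to depend on $t$, and put $H=\nabla^2g$ and $m(t)=\int\psi\,G\det H\,du$. Subscripts on $G$ denote partial derivatives, while dots and $\partial_i$ denote total derivatives. Define

$$a=G_t+G_\gamma\dot g,\qquad \pi_i=\psi_iG+\psi\,(G_{u_i}+G_\gamma g_i).$$

Differentiate $m$ and integrate the term $\psi GH^{ij}\dot g_{ij}$ by parts. The two terms containing $G_\xi$ cancel by the last identity in (A.1), leaving

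$$\dot m=\int\big[\psi a\det H-H^{ij}\dot g_j\pi_i\big]=\int\big[\psi a\det H+\dot g\,H^{ij}\partial_j\pi_i\big]. \tag{A.4}$$

Differentiate the first expression again and integrate by parts using (A.1). This gives

$$\ddot m=\int\Big[\psi\dot a\det H-H^{ij}\dot g_j\,\partial_i(\psi a)+\ddot g\,H^{ij}\partial_j\pi_i-H^{ij}\dot g_j\dot\pi_i+H^{ij,lm}\dot g_j\dot g_l\,\partial_m\pi_i\Big]. \tag{A.5}$$

The last term comes from $-H^{ij,lm}\dot g_{lm}\dot g_j\pi_i$. There we used $\dot g_{lm}\dot g_j=\partial_m(\dot g_l\dot g_j)-\dot g_l\dot g_{jm}$, together with $H^{ij,lm}\dot g_{jm}=0$, which holds by antisymmetry.

Neither formula contains more than two derivatives of $g$ in $(u,t)$, or of $G$, or of $\psi$. By approximation, both hold for $g\in C^2$.

For (i), take $g=g_0+t\eta$ and the function $G$ belonging to $\nu_1$, so that $G_t=0$. Let $\beta$ be the value of $G$ at $u=u_0$ and $t=1$. The bounds defining $\mathcal G_M$ give $\beta\in[c,C]$. On $B$,

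$$|G-\beta|\le C\big(R+\|\eta\|_{C^1(B)}\big),\qquad |\partial_j\pi_i-G\psi_{ij}|\le C(|\psi|+|\nabla\psi|).$$

Integrating (A.4) over $t\in[0,1]$ and using (A.2) proves (i).

For (ii), let $t$ move $z$ in a fixed unit direction. The integrand in (A.5) is linear in $(\psi,\nabla\psi,\nabla^2\psi)$. Its coefficients are polynomials in derivatives of order at most two of $g$ and of $G$, the latter evaluated at $(u,z,g,\nabla g)$. They are therefore bounded in $C^{s-2}$. Now apply (A.2), and obtain the mixed derivatives by polarization. ∎

The last deterministic lemma controls the unknown density of shadow prices.

**Lemma A.4.** *In the setting of Lemma A.3(i), the function $h=(f_{g_0,\nu_1}-f_{g_0,\nu_0})(\cdot,z)$ satisfies*

$$\sup_B|h|\le C\big(R^{-2}\|h\|_{*,B}+R^2\big).$$

*Proof.* Write $V=V_{g_0}(\cdot,z)$ and $j=|\det\partial V/\partial u|\in[c,C]$. Let $\Lambda$ be the affine Taylor polynomial of $(\nu_1-\nu_0)(\cdot,z)$ at $V(u_0)$, and let $\gamma$ be the length of its gradient. Put $F=\Lambda\circ V$ and $S=|F(u_0)|+R\gamma$. On $B$,

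$$|h-Fj|\le CR^2,\qquad |F|\le CS,\qquad c\gamma\le|\nabla F|\le C\gamma .$$

It suffices to bound $S$, and we may assume $F(u_0)\ge0$.

If $\gamma>0$, the function $F(u)-\tfrac12c\gamma|u-u_0|$ has no interior maximum on the closed ball of radius $R/2$ about $u_0$. Some $u_1$ on its boundary therefore has $F(u_1)\ge F(u_0)+c\gamma R/4$. If $\gamma=0$, take $u_1=u_0$. In either case $F\ge c'S$ on a ball $B(u_1,c'R)\subset B$.

Testing with a mollifier $\psi$ of radius $c'R/2$ centered at $u_1$ gives

$$c''S\le\int\psi Fj\le CR^{-2}\|h\|_{*,B}+CR^2 .\qquad∎$$

From now on $b$ and $R$ are as in Section 3.3. Put $D=s/\kappa$, so that $nb^D=\log n$. For $s\le4$, (1.1) can be written as

$$D=\ell+s+\max\{ks/4,\ k+s-4\}. \tag{A.6}$$

For every $s\ge2$ it follows that $R^kb^{\ell+s}\ge b^D$ and $D\ge k+\ell$.

**Lemma A.5.** *For large $n$, uniformly over $\mathcal M_M$, the true pair $(g,\nu)$ is accepted with probability at least $1-1/n$.*

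*Proof.* Since $\kappa<1$, we have $b^s\log n=o(\tau_n)$. It therefore suffices to show that $\Gamma_n\le Cb^s\log n$ with the stated probability.

*Envelopment.* There are at most $n$ cells, each of volume at least $cR^kb^\ell/\log n$. By Assumption 2.4, a given cell contains no firm with $T_i-g(U_i,Z_i)\le C_1b^s\log n$ with probability at most

$$\exp(-cC_1nR^kb^{\ell+s})\le n^{-cC_1}.$$

All residuals are nonnegative. For large $C_1$, it follows that $\Gamma_n^F\le C_1b^s\log n$ outside an event of probability $n^{-2}$. This settles the case $s\ge4$, so suppose $s<4$.

*Bias.* Write $f=f_{g,\nu}$, and let $K_b^u$ and $K_b^z$ be the smoothing operators in $u$ and $z$. Then

$$\mathbb E\hat f-f=K_b^u(K_b^zf-f)+(K_b^uf-f).$$

Fix $B$ and $z$ as in (3.3), and $\psi\in C_c^\infty(B)$ with $\|\nabla^2\psi\|_1\le1$. By Taylor's theorem and the moment conditions on $K$, smoothing changes a function by at most $Cb^s$ if its second derivatives are bounded in $C^{s-2}$.

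For the first term, move $K^u_b$ onto $\psi$ and apply Lemma A.3(ii). For the second, the function $x\mapsto\int\psi(u)f(u-x,z)\,du$ has Hessian $\int\nabla^2\psi(u)f(u-x,z)\,du$. This is bounded in $C^{s-2}$ because $f$ is. Hence $|\int\psi\,(\mathbb E\hat f-f)\,du|\le Cb^s$.

*Fluctuation.* Let $P$ and $P_n$ be the true and empirical laws of $(U,Z)$. For $F\in C_c^\infty(\mathbb R^k)$ put

$$N_r^F(u,z)=\frac1{r^kb^\ell}\int F\Big(\frac{u-\tilde u}r\Big)K^{\otimes\ell}\Big(\frac{z-\tilde z}b\Big)\,d(P_n-P)(\tilde u,\tilde z).$$

Write $N_r$ when $F=K^{\otimes k}$, so that $\hat f-\mathbb E\hat f=N_b$.

The function $K-\frac12K(\cdot/2)$ has zero integral and zero first moment. It is therefore the second derivative of a function in $C_c^\infty(\mathbb R)$. Changing one coordinate at a time gives fixed functions $F_1,\dots,F_k\in C_c^\infty(\mathbb R^k)$ with

$$N_r-N_{2r}=r^2\sum_i\partial_i^2N_r^{F_i}.$$

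Let $r_j=2^jb$, and choose $J\le C\log n$ so that $R/2<r_J\le R$. The summands in $N_r^F$ have magnitude and variance at most $C/(r^kb^\ell)$, and $nr_j^kb^\ell\ge\log n$. Apply Bernstein's inequality on a grid of polynomial size, and interpolate using the polynomially bounded Lipschitz constants. Outside an event of probability $n^{-2}$,

$$\sup_{\mathcal O_1}|N_{r_j}^F|\le C\Big(\frac{\log n}{nr_j^kb^\ell}\Big)^{1/2}=Cr_j^{-k/2}b^{(D-\ell)/2}$$

for all $j\le J$ and all $k+1$ kernels.

Now telescope $N_b$ up to $N_{r_J}$. Integrate each difference by parts twice, and use (A.2) for the last term. This gives

$$\Big|\int\psi N_b\,du\Big|\le C\sum_{j=0}^Jr_j^{2-k/2}\,b^{(D-\ell)/2}.$$

By (A.6), each summand is at most $b^s$: use $r_j\le b^{s/4}$ if $k\le4$, and $r_j\ge b$ if $k\ge4$. Thus $\Gamma_n^D\le Cb^s\log n$. ∎

**Theorem A.1.** *For large $n$ and any sample, any two accepted pairs $(g_0,\nu_0),(g_1,\nu_1)\in\mathcal G_M$ satisfy*

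$$\sup_{\mathcal O_0}|g_1-g_0|\le C\tau_n\log n .$$

*Proof.* Put $\eta=g_1-g_0$, $\tau=\tau_n$ and $N=\lceil\log_2n\rceil$. For large $n$, we have $\max(b^s,1/n)\le\tau\le R$.

*Step 1: a good point in each cell.* In a given cell, $\eta\le2\tau$ at the observation that minimizes $T_i-g_0(U_i,Z_i)$. Likewise $\eta\ge-2\tau$ at the one that minimizes $T_i-g_1(U_i,Z_i)$. By continuity, each cell contains a point where $|\eta|\le2\tau$. In particular, $|\eta|\le CR$ on $\mathcal O$.

Taylor's theorem and the equivalence of norms on polynomials bound the full gradient in $(u,z)$ at $\omega\in\mathcal O_1$, for small $r$, by

$$|\nabla_{u,z}\eta(\omega)|\le C\Big(r^{-1}\sup_{B(\omega,r)}|\eta|+r^{s-1}\Big). \tag{A.7}$$

Taking $r=\sqrt R$ gives $\|\eta\|_{C^1(\mathcal O_1)}\le C\sqrt R$.

*Step 2: moving in $z$.* Fix a point $(u_0,z_0)$ whose $2R$-neighborhood lies in $\mathcal O_1$, and let $m$ be the supremum of $|\eta|$ on that neighborhood. Let $(u_1,z_1)$ be a point of the same cell with $|\eta(u_1,z_1)|\le2\tau$. By (A.7) with $r=b$,

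$$|\eta(u_1,z_0)-\eta(u_1,z_1)|\le C\epsilon_n(m+b^s). \tag{A.8}$$

*Step 3: moving in $u$.* If $s\ge4$, then $R=b$, and the bound in (A.8) also holds for $|\eta(u_0,z_0)-\eta(u_1,z_0)|$.

Suppose $s<4$, and work at $z=z_0$ on $B=B(u_0,R)$. With $h$ as in Lemma A.4,

$$f_{g_1,\nu_1}-f_{g_0,\nu_0}=(f_{g_1,\nu_1}-f_{g_0,\nu_1})+h. \tag{A.9}$$

The left side has weak norm at most $2\tau$, because both pairs are accepted. The first term on the right has weak norm at most $Cm$, by Lemma A.3(i). Since $R^4=b^s\le\tau$, Lemma A.4 gives

$$\sup_B|h|\le CR^{-2}(\tau+m).$$

Test (A.9) against the function $\psi$ of Lemma A.2, with $\epsilon=\sqrt k\,\epsilon_n$. By Lemma A.3(i) and Step 1,

$$\beta\Big|\int\eta L\psi\Big|\le\big(2\tau+C\sqrt R\,m\big)\|\nabla^2\psi\|_1+\sup_B|h|\,\|\psi\|_1\le CN\tau+C\big(N\sqrt R+\epsilon_n^\alpha\big)m .$$

By Lemma A.2, a bound of the same form holds for $|\eta(u_0,z_0)-\eta(u_1,z_0)|$.

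*Step 4: iteration.* Both $N\sqrt R$ and $\epsilon_n$ tend to zero. For large $n$, Steps 2 and 3 therefore give

$$|\eta(u_0,z_0)|\le CN\tau+m/2 .$$

Let $m_j$ be the supremum of $|\eta|$ on the $2jR$-neighborhood of $\mathcal O_0$. Since $NR\to0$, these neighborhoods lie in $\mathcal O_1$ for $j\le N$. Hence $m_j\le CN\tau+m_{j+1}/2$ for $j<N$, and

$$m_0\le2CN\tau+2^{-N}m_N\le C'\tau\log n .\qquad∎$$

We can now complete the proof of Theorem 3.2. We may take $M$ to be an integer. On the event of Lemma A.5 we have $\hat M\le M$, so $(\hat g,\hat\nu)$ and $(g,\nu)$ are both accepted members of $\mathcal G_M$. Theorem A.1 gives the bound on $\hat g-g$.

At an interior point, restricting $\tilde u$ to $\mathcal U_0$ does not change the true $e_O$. Replacing $g$ by $\hat g$ then changes each expression in (2.2) by at most $2\sup_{\mathcal O_0}|\hat g-g|$. It multiplies each expression in (2.1) by $1+O(\sup_{\mathcal O_0}|\hat g-g|)$, because $|g|\ge1/M$. ∎

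### A.4 Proof of Theorem 3.3

Let $\Psi_0$ and $g_0$ belong to the reference model, and let $(u_0,z_0)$ be the coordinates of the given point. We construct a second model whose value of $e$ differs by at least $cn^{-\rho}$, and whose sample law is within total variation distance $1/2$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) then gives the result. In this proof $a$ and $b$ are new sequences with $b\le a\to0$.

*The second technology.* Let $\phi\ge0$ be smooth and compactly supported in $(-1,1)^{k+\ell}$, with $\phi(0)=1$. Take $\bar u=u_*$ if $e=e_O$, and $\bar u=u_0$ otherwise. For a small fixed $\epsilon>0$, set

$$g_1(u,z)=g_0(u,z)-\epsilon b^s\phi\Big(\frac{u-\bar u}a,\frac{z-z_0}b\Big).$$

Let $Q$ be the box centered at $(\bar u,z_0)$ with half-widths $a$ and $b$. Let $\Psi_1$ be $\Psi_0$ together with the region $g_1\le t\le g_0$ over $Q$.

We have $\|g_1-g_0\|_{C^s}\le C\epsilon$. By Assumption 3.1(i), for small $\epsilon$ the altered part of the boundary keeps its positive curvature and the signs of its normal. Thus $\Psi_1$ is closed, connected and locally convex, and hence convex. Disposal directions point strictly inward on the altered part, so $\Psi_1$ is also strongly disposable.

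If $\bar u=u_*$, evaluating (2.1) or (2.2) at $\tilde u=u_*$ shows that $e_O$ changes by at least $c\epsilon b^s$. If $\bar u=u_0$, then $e_T$ changes by at least $c\epsilon b^s$. If also $u_0\ne u_*$, then for large $n$ the mix $u_*$ remains a local, and hence global, optimum. In that case $e_O$ is unchanged, and $e_A$ changes by at least $c\epsilon b^s$.

*Part (i).* Keep the law of $(W,V,Z,\Xi)$, and let firms optimize over $\Psi_1$. The maps $\Phi_{g_0}$ and $\Phi_{g_1}$ are continuous and one-to-one, and they agree on $\partial Q$. They therefore map $Q$ onto the same set.

A firm with $(V,Z)$ outside that set keeps its plan, which remains locally, and hence globally, optimal. Every other firm has $(U,Z)\in Q$ in both models. For small $\epsilon$ and large $n$, the new model belongs to $\mathcal M_M$ and the given point remains interior.

On $Q$ the two models differ in three ways:

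- By (3.1), the densities of $(U,Z)$ are bounded below and differ by at most $C\epsilon b^s/a^2$.
- Given $(U,Z)$, the shadow prices differ by at most $C\epsilon b^s/a$. By Assumption 3.1(iii), the conditional laws of $W$ are within Hellinger distance $C\epsilon b^s/a$.
- Given $(U,Z,W)$, the law of $\log|T|$ (or of $T$, in the profit case) is shifted by at most $C\epsilon b^s$. By Assumption 3.1(ii), this contributes at most $C\epsilon b^s$ to the squared Hellinger distance.

The squared Hellinger distance for one observation therefore satisfies

$$\mathrm H^2\le C\epsilon\,a^kb^\ell\big(b^{2s}a^{-4}+b^s\big).$$

Take $b=n^{-1/D}$ with $D=s/\kappa$. Take $a=b^{s/4}$ if $s\le4$ and $k\le4$, and $a=b$ otherwise. By (A.6) when $s\le4$, and by $D=s+k+\ell$ when $s>4$, we get $n\mathrm H^2\le C\epsilon$. The total variation distance between the samples is at most $(n\mathrm H^2)^{1/2}$, which is below $1/2$ for small $\epsilon$. Finally, $b^s=n^{-\kappa}$.

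*Part (ii).* Use the same construction with $a=b=(\epsilon/n)^{1/(k+\ell)}$, and generate both samples from the same $(W_i,V_i,Z_i,\Xi_i)$. The enlarged samples coincide unless some firm falls in $Q$. This has probability at most $Cnb^{k+\ell}=C\epsilon$.

*Part (iii).* Keep the law of $(W,U,Z,\Xi)$ instead, and take $a=b=n^{-1/(s+k+\ell)}$. Only the third of the differences listed above remains. Hence $n\mathrm H^2\le C\epsilon\,nb^{k+\ell+s}=C\epsilon$. ∎

## References

Brascamp, H. J. and E. H. Lieb (1976), On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *Journal of Functional Analysis* 22, 366–389.

Charnes, A., W. W. Cooper, and E. Rhodes (1978), Measuring the efficiency of decision making units, *European Journal of Operational Research* 2, 429–444.

Chernozhukov, V., A. Galichon, M. Henry, and B. Pass (2021), Identification of hedonic equilibrium and nonseparable simultaneous equations, *Journal of Political Economy* 129, 842–870.

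Deprins, D., L. Simar, and H. Tulkens (1984), Measuring labor inefficiency in post offices, in *The Performance of Public Enterprises: Concepts and Measurements*, Amsterdam: North-Holland, pp. 243–267.

Farrell, M. J. (1957), The measurement of productive efficiency, *Journal of the Royal Statistical Society A* 120, 253–281.

Gilbarg, D. and N. S. Trudinger (2001), *Elliptic Partial Differential Equations of Second Order*, Berlin: Springer.

González-Sanz, A., G. Mordant, and S. Sheng (2026), Empirical optimal transport potentials: Fast rates and a functional central limit theorem, arXiv:2608.00649.

Gutiérrez, C. E. and T. Nguyen (2015), Interior second derivative estimates for solutions to the linearized Monge–Ampère equation, *Transactions of the American Mathematical Society* 367, 4537–4568.

Hall, P. and A. Yatchew (2007), Nonparametric estimation when data on derivatives are available, *Annals of Statistics* 35, 300–323.

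Härdle, W., B. U. Park, and A. B. Tsybakov (1995), Estimation of non-sharp support boundaries, *Journal of Multivariate Analysis* 55, 205–218.

Hütter, J.-C. and P. Rigollet (2021), Minimax estimation of smooth optimal transport maps, *Annals of Statistics* 49, 1166–1194.

Kneip, A., B. Park, and L. Simar (1998), A note on the convergence of nonparametric DEA efficiency measures, *Econometric Theory* 14, 783–793.

Kneip, A., L. Simar, and P. W. Wilson (2008), Asymptotics and consistent bootstraps for DEA estimators in non-parametric frontier models, *Econometric Theory* 24, 1663–1697.

Korostelev, A. P., L. Simar, and A. B. Tsybakov (1995), On estimation of monotone and convex boundaries, *Publications de l'Institut de Statistique de l'Université de Paris* 39, 3–18.

Korostelev, A. P. and A. B. Tsybakov (1993), *Minimax Theory of Image Reconstruction*, New York: Springer.

Kumbhakar, S. C. (1997), Modeling allocative inefficiency in a translog cost function and cost share equations: An exact relationship, *Journal of Econometrics* 76, 351–356.

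Lau, L. J. and P. A. Yotopoulos (1971), A test for relative efficiency and application to Indian agriculture, *American Economic Review* 61, 94–109.

Manole, T., S. Balakrishnan, J. Niles-Weed, and L. Wasserman (2023), Central limit theorems for smooth optimal transport maps, arXiv:2312.12407.

Saez, E. (2010), Do taxpayers bunch at kink points?, *American Economic Journal: Economic Policy* 2, 180–212.

Schmidt, P. and C. A. K. Lovell (1979), Estimating technical and allocative inefficiency relative to stochastic production and cost frontiers, *Journal of Econometrics* 9, 343–366.

Simar, L. and P. W. Wilson (2020), Technical, allocative and overall efficiency: Estimation and inference, *European Journal of Operational Research* 282, 1164–1176. Statements and section numbers cited here refer to the manuscript of September 2019.

Talenti, G. (1965), Sopra una classe di equazioni ellittiche a coefficienti misurabili, *Annali di Matematica Pura ed Applicata* 69, 285–304.

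Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
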